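# Linear Convergence of Adaptive Stochastic Gradient Descent under Partial Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear rates for stochastic gradient descent on smooth, strongly convex objectives are usually proved under interpolation: every sample loss is stationary at the minimizer. We prove that an arbitrarily small fraction of such samples is enough, provided that together they have curvature $\mu_0>0$. An adaptive method that knows no problem parameter, sees one gradient per sample, and is not told which samples are noisy converges almost surely at the optimal rate $\exp(-c\mu_0T/L)$.

We then determine when the running time can be made independent of the size of the noise. Let $\beta$ be the fraction of noisy samples, let $(\alpha,\gamma)$ be the constants in the Restricted Uniform Inequality of Gradients (RUIG) of Xie, Wu and Ward, and put $\beta_*=\gamma\sqrt\alpha/L$. For $\beta<\beta_*$, a new stepsize rule converges linearly at polynomial cost. For $\beta_*\le\beta<\gamma$, linear convergence remains possible at a cost exponential in $(\beta/\beta_*)^2$, and an unconditional oracle lower bound matches this exponent up to logarithms. For $\beta>\gamma$, no such guarantee exists.

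## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi f_\xi(x),$$
where the losses $f_\xi$ are convex and $L$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^*$. A query at $x$ draws a fresh sample $\xi$ and returns only $\nabla f_\xi(x)$. There may be infinitely many samples, so finite-sum variance reduction does not apply.

The standard theory depends on $\sigma^2=\mathbb E\|\nabla f_\xi(x^*)\|^2$. If $\sigma=0$, which is called interpolation, tuned stochastic gradient descent (SGD) converges linearly (Moulines and Bach, 2011; Needell et al., 2016). Xie, Wu and Ward (2020) showed that AdaGrad-Norm reaches a linear phase from any initial stepsize, and introduced RUIG to bound the time this takes. If $\sigma>0$, the usual bounds on the squared error, including noise-adaptive ones (Vaswani et al., 2022), decay no faster than $1/T$. Xie et al. describe interpolation as the key to their result and caution that it can be unrealistic. This paper asks how much interpolation is actually needed.

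Linear convergence in spite of noise is known in more structured settings. Geometric step decay achieves it on sharp, hence nonsmooth, objectives with known constants (Goffin, 1977; Davis et al., 2019). For linear systems with corrupted responses, Haddock et al. (2022) use residual quantiles, and Jeong et al. (2024) obtain a nearly linear streaming rate from a schedule tuned to the horizon. Diakonikolas et al. (2025) study Gaussian regression with a small fraction of exact responses. For general losses, Byzantine-robust methods converge exactly when the honest workers share a minimizer and the faulty fraction is small (Gupta and Vaidya, 2020; Karimireddy et al., 2022). For the norm filter of Gupta and Vaidya, that fraction is of order $\mu/L$.

We treat general smooth convex losses and the whole range of noisy fractions. To our knowledge, neither the linear rate for an arbitrarily small interpolated fraction nor the transition at $\beta_*$ was known.

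Several ingredients have precedents. Setting a stepsize from the recent path is the idea of cumulative step-size adaptation (Hansen and Ostermeier, 2001) and of DoG (Ivgi et al., 2023). Carmon and Hinder (2022) tune SGD with observable certificates. An exponent of the same form as ours appears in the running time of agnostic learning with a margin (Diakonikolas et al., 2019). Our lower bounds use the entropy argument of Marton (1986) and resisting oracles in the style of Nemirovski and Yudin (1983).

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\operatorname{sgn}v=v/\|v\|$, and $\operatorname{sgn}0=0$. We write $D=\|x_0-x^*\|$, and $\hat x_T$ for the last point reported within $T$ queries. The letters $c,C$ denote positive universal constants.

### 1.1 Main Contributions

Call a sample *clean* if $\nabla f_\xi(x^*)=0$, and *noisy* otherwise. As in Xie et al. (2020), the analysis has two stages.

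- **Stage I.** The method finds search directions whose average cosine with $x-x^*$ is positive.
- **Stage II.** A stepsize rule tracks the unknown distance $\|x_t-x^*\|$, and both decay geometrically.

Informally, our results are the following.

1. If the clean samples have curvature $\mu_0>0$, a parameter-free method eventually converges at rate $\exp(-c\mu_0T/L)$. This is the rate SGD would have if it were given $L$ and the noisy samples were deleted for it (Theorem 1).
2. If $\beta<\beta_*$, Stage I has polynomial length however large the noise is (Theorem 2).
3. Above $\beta_*$, a guarantee independent of the noise costs $\exp(\tilde\Theta(\beta^2/\beta_*^2))$ queries. Above $\gamma$ it is impossible (Theorems 3 and 4).

**Table 1.** Queries needed to reach $\|x-x^*\|\le\epsilon$.

| Setting | Method | Queries |
|---|---|---|
| $\beta=0$ | tuned SGD | $O(\frac L\mu\log\frac1\epsilon)$ |
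| $\beta=0$, RUIG | AdaGrad-Norm (Xie et al., 2020) | $O(\epsilon^{-2}+\log\frac1\epsilon)$ |
| $\sigma>0$ | tuned SGD | $O(\sigma^2/(\mu\epsilon)^2)$ as $\epsilon\to0$ |
| any $\beta<1$, $\mu_0>0$ | **Theorem 1** | $O(\frac L{\mu_0}\log\frac1\epsilon)$ as $\epsilon\to0$ |
| $\beta\le\beta_*/2$, RUIG | **Theorem 2** | $\tilde O(\beta_*^{-2})+O(\beta_*^{-2}\log\frac1\epsilon)$ |
| $\beta_*\le\beta\le\gamma/2$, RUIG | **Theorems 3, 4** | between $ce^{c\beta^2/\beta_*^2}$ and $e^{\tilde O(\beta^2/\beta_*^2)}\log\frac1\epsilon$ |
| $\beta>\gamma$, RUIG | **Theorem 4** | no bound independent of $\sigma$ |

## 2 Problem Setup

A *direction rule* $U$ of cost $M$ takes a point $x$, makes at most $M$ queries, and returns a vector with $\|U(x)\|\le1$. The basic example is the normalized gradient $\operatorname{sgn}\nabla f_\xi(x)$. The rule has *alignment* $\theta>0$ if, conditionally on the past,
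$$\mathbb E\langle U(x),\operatorname{sgn}(x-x^*)\rangle\ge\theta\qquad\text{whenever }x\ne x^*.$$

> **Algorithm 1: Reflect$(U,\lambda,x_0,\eta_0)$**, with $0<\lambda\le\frac12$ and $\eta_0>0$.
> Set $m_0=0$. For $t=0,1,\dots$:
> 1. *Shrink:* $\eta_t'=e^{-4\lambda^2}\eta_t$.
> 2. *Move:* $u_t=U(x_t)$ and $x_{t+1}=x_t-\lambda\eta'_tu_t$.
> 3. *Reflect:* $s_t=\max\{1,\|m_t+\lambda u_t\|\}$, $\;m_{t+1}=(m_t+\lambda u_t)/s_t$, $\;\eta_{t+1}=s_t\eta'_t$.

The vector $m_t$ is a running sum of directions, confined to the unit ball. The stepsize decays steadily and grows only when this sum overflows. A stepsize that has become too small is therefore repaired.

The same algorithm can check a claim that $\|x-x^*\|\le\rho$. Fix $N\ge4$ and a rule $U_0$ of cost one. **Test$(x,\rho)$** runs $N$ steps of Reflect$(U_0,N^{-1/2},x,\rho)$ and accepts if $\eta_t\le e^{11}\rho$ for all $t\le N$.

> **Algorithm 2: Tune.**
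> The input is $x_0,\eta_0,N,U_0$ and a list of $J$ pairs $(U_j,\lambda_j)$, where the cost $M_j$ of $U_j$ divides $N$. Sort the list by decreasing $a_j=\lambda_j^2/M_j$. Set $(x,\rho,j)=(x_0,\eta_0,1)$. Repeat $2J$ times, stopping early if $j>J$:
> 1. Let $x'$ be the result of $N/M_j$ steps of Reflect$(U_j,\lambda_j,x,\rho)$, and let $\rho'=e^{-a_jN}\rho$.
> 2. If Test$(x',\rho')$ accepts, set $(x,\rho)=(x',\rho')$. Otherwise increase $j$ by one.
>
> Return $x$.

Tune makes at most $4JN$ queries. Our main algorithm applies it to trimmed gradients.

> **Algorithm 3: Trimmed adaptive SGD.** The only input is $x_0$.
> For $i=2,3,\dots$, put $N=2^i$, $r=i^2/\sqrt N$, $\tau=i^3/\sqrt N$, and do the following.
> 1. Let $\bar x$ be the result of $N$ steps of SGD from $x_0$ with stepsize $i^2/N$.
> 2. Define rules $U_{M,h}$. If $\|x-\bar x\|>r$, return $\operatorname{sgn}(x-\bar x)$. Otherwise start at $y=x$, take $M$ steps $y\leftarrow y-h\nabla f_\xi(y)\mathbf 1\{\|\nabla f_\xi(y)\|\le\tau\}$ with fresh samples, and return $\operatorname{sgn}(x-y)$.
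> 3. Run Tune from $(\bar x,r)$ with $U_0=U_{1,1}$. The list consists of all $(U_{M,h},\frac1{66})$ with $M\in[1,N]$ and $h\in[1/N,N]$ powers of two.
> 4. Project the result onto the ball of radius $r$ around $\bar x$, and report it.

**Assumptions.** Let $\mathcal C=\{\xi:\nabla f_\xi(x^*)=0\}$.

- **(A1) Convex and smooth.** Each $f_\xi$ is convex with $L$-Lipschitz gradient.
- **(A2) Strongly convex.** $F$ is $\mu$-strongly convex, $\mathbb E\nabla f_\xi=\nabla F$, and $\sigma<\infty$.
- **(A3) RUIG for clean samples.** There are $\alpha,\gamma>0$ such that, for every $x$,
$$\mathbb P\big(\xi\in\mathcal C,\ \|\nabla f_\xi(x)\|^2\ge\alpha\|x-x^*\|^2\big)\ge\gamma.$$
- **(A4) Partially stationary.** $\mathbb P(\xi\notin\mathcal C)\le\beta$.

For $\beta=0$ these are the assumptions of Xie et al. (2020), with RUIG constants uniform in $x$. By co-coercivity, (A1) gives
$$\|\nabla f_\xi(x)\|^2\le L\langle\nabla f_\xi(x),x-x^*\rangle\qquad(\xi\in\mathcal C).\tag{1}$$

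## 3 Partial Interpolation and RUIG

Clean samples help only if they carry information about $x^*$. We measure this by
$$\mu_0=\liminf_{x\to x^*}\frac{\mathbb E[\mathbf 1_{\mathcal C}\langle\nabla f_\xi(x),x-x^*\rangle]}{\|x-x^*\|^2}\in[0,L].$$
For twice differentiable losses, $\mu_0$ is the least eigenvalue of $\mathbb E[\mathbf 1_{\mathcal C}\nabla^2f_\xi(x^*)]$. Full interpolation gives $\mu_0\ge\mu$. By (1), Assumption (A3) gives $\mu_0\ge\gamma\alpha/L$.

**Example 1. Mostly noisy labels.** Let $f_\xi(x)=\frac12(\langle a,x-x^*\rangle-\zeta)^2$, with $a$ uniform on the unit sphere. Let $\zeta$ be independent of $a$, with mean zero, finite variance, and $\mathbb P(\zeta=0)=p>0$. Then $L=1$ and $\mu_0=p/d$.

**Example 2. Adversarial labels.** With the same $a$, suppose each label is independently handed to an adversary with probability $\beta<\frac12$, and is otherwise exact. The normalized gradient has alignment $(1-2\beta)\mathbb E|a_1|\ge(1-2\beta)\sqrt{2/(\pi d)}$.

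For general losses, RUIG supplies the alignment.

**Lemma 1 (RUIG gives alignment).** *Assume (A1), (A3) and (A4). For $x\ne x^*$ let $\chi=\langle\operatorname{sgn}\nabla f_\xi(x),\operatorname{sgn}(x-x^*)\rangle$. Then $\chi\ge0$ on $\mathcal C$, and*
$$\mathbb E[\chi\mathbf 1_{\mathcal C}]\ge\beta_*:=\gamma\sqrt\alpha/L,\qquad \mathbb E\chi\ge\beta_*-\beta.$$

Indeed, (1) gives $\chi\ge\|\nabla f_\xi(x)\|/(L\|x-x^*\|)$ on $\mathcal C$, and $\chi\ge-1$ elsewhere.

## 4 Linear Convergence Rates

The proofs of the remaining statements are in the appendices.

**Theorem 1 (Any informative clean fraction suffices).** *Assume (A1) and (A2). Almost surely, Algorithm 3 satisfies $\|\hat x_T-x^*\|=O(T^{-1/2}\log^3T)$, and if $\mu_0>0$, then*
$$\limsup_{T\to\infty}\frac1T\log\|\hat x_T-x^*\|\le-c\,\frac{\mu_0}L .$$
*This exponent is optimal up to the constant. For every algorithm and every $p\in(0,1]$, there is an instance with $\sigma=0$ and $\mu_0/L\ge p/2$ on which $\liminf_T\frac1T\log\|\hat x_T-x^*\|\ge-9p$ almost surely.*

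Thus one method keeps the classical rate, up to logarithms, on every problem, and is exponentially faster whenever $\mu_0>0$.

**Remark 1.** AdaGrad-Norm does not have this property. Suppose $\sigma>0$ and its iterates tend to $x^*$. By the law of large numbers, its accumulator satisfies $b_t^2/t\to\sigma^2$. Gradients of norm at least $\sigma/2$ occur infinitely often, so steps of order $t^{-1/2}$ do too. Hence $\limsup_t\sqrt t\,\|x_t-x^*\|>0$, however rare the noisy samples are.

The length of Stage I in Theorem 1 depends on the noise distribution. The next two bounds do not, and they need neither (A2) nor any regularity of the noisy samples. Write $R=e^3\eta_0(1+D/\eta_0)^{10}$.

**Theorem 2 (Convergence below the threshold).** *Suppose the normalized gradient $U_0$ has alignment $\theta$. Under (A1), (A3), (A4) and $\beta<\beta_*$, this holds with $\theta=\beta_*-\beta$. Let $\eta_0>0$ be arbitrary.*

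***Case 1 (known $\theta$).*** *Algorithm 1 with $U=U_0$ and $\lambda\le\theta/33$ satisfies, for all $T$,*
$$\mathbb E\|x_T-x^*\|\le Re^{-2\lambda^2T}.$$

***Case 2 (nothing known).*** *For $i=2,3,\dots$, report the output of Tune from $(x_0,\eta_0)$ with $N=2^i$ and the list $(U_0,2^{-j})$, $1\le j\le i$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat x_T-x^*\|\le\eta_0e^{-c\theta^2T}\qquad\text{for all }T\ge\frac C{\theta^2}\log^3\frac{3(1+D/\eta_0)}{\theta\delta}.$$

**Remark 2.** In the bound of Xie et al. (2020), Stage I is polynomial in $1/\epsilon$, and the Stage II bound is multiplied by $D^2$. Neither happens here. In Example 2, Theorem 2 gives the rate $\exp(-c(1-2\beta)^2T/d)$. For linear regression, this removes the factor $\log^2T$ in the exponent of Jeong et al. (2024) and provides the horizon-free schedule that they ask for.

**Theorem 3 (Convergence above the threshold).** *Assume (A1), (A3) and (A4) with known $L,\alpha,\beta,\gamma$, and let $\beta<\gamma$. There is a direction rule with alignment $\frac12$ and cost*
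$$M\le(\gamma-\beta)^{-2}\exp\Big(C\big(1+\beta^2/\beta_*^2\big)\log^2(2/\beta_*)\Big).$$
*With this rule and $\lambda=\frac1{66}$, Algorithm 1 reaches $\mathbb E\|x-x^*\|\le\epsilon$ in $O(M\log(R/\epsilon))$ queries, for every $\epsilon\le R/2$.*

**Theorem 4 (Lower bounds).** *Fix $0<\gamma\le\frac14$, $0<\alpha\le L^2$, $D>0$ and $T\ge1$. Suppose that one of the following holds.*

***Case 1.*** *$60\beta_*\le\beta\le\gamma$ and $T+1\le\frac14e^{k/32}$, where $k=\lfloor\beta^2/(60\beta_*)^2\rfloor$.*

***Case 2.*** *$\beta>\gamma$, with $T$ arbitrary.*

*Then for every randomized algorithm making $T$ queries, there is an instance satisfying (A1)–(A4) with $\|x_0-x^*\|=D$ on which*
$$\mathbb P(\|\hat x_T-x^*\|>D/4)\ge\tfrac13 .$$
*This remains true if queries also return function values and may reuse earlier samples. In Case 1, the constant $\mu$ of the instance does not depend on $T$, and $(D/4)^2\ge\sigma^2/(128\mu^2T)$ whenever $T\ge L/\mu$.*

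So above the threshold, the classical $\sigma^2/(\mu^2T)$ barrier persists for exponentially many queries. The RUIG constant $\gamma$ decides whether a guarantee independent of the noise exists, and $\gamma\sqrt\alpha/L$ decides its cost.

## 5 Two-Stage Framework

### 5.1 Contraction in Stage II

For a state $(x,m,\eta)$ of Algorithm 1, put $y=(x-x^*)/\eta$ and $z=y+m$, and define
$$\Psi=\log\eta+2\sqrt{\|y\|^2+\tfrac14}-2\|z\|+10\log(1+\|z\|).$$
Let $\chi_t=\langle u_t,\operatorname{sgn}(x_t-x^*)\rangle$.

**Lemma 2 (Descent lemma).** *For any directions with $\|u_t\|\le1$,*
$$\Psi_{t+1}-\Psi_t\le-2\lambda^2+2\lambda w_t(32\lambda-\chi_t),$$
*where $w_t\in[0,1]$ is determined before $u_t$ is drawn and vanishes if $x_t=x^*$.*

**Lemma 3 (Linear convergence of aligned rules).** *Let $U$ have alignment $\theta$, and let $K=\theta/\lambda-32>0$. For every $A>0$,*
$$\mathbb P\big(\exists t:\ \max\{\eta_t,\|x_t-x^*\|\}>ARe^{-2\lambda^2t}\big)\le A^{-K}.$$
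*If $\lambda\le\theta/33$, then also $\mathbb E\|x_t-x^*\|\le Re^{-2\lambda^2t}$.*

### 5.2 Finding an Aligned Rule in Stage I

**Lemma 4 (Reliability of the test).** *Let $U_0$ have alignment $\theta$. Test$(x,\rho)$ accepts if $\|x-x^*\|\le\rho$, and rejects if $\|x-x^*\|>e^{11}N\rho$, in each case except with probability at most $e^{32-\theta\sqrt N}$.*

**Lemma 5 (Tuning).** *Let $U_0$ have alignment $\theta$, and suppose some $U_{j^*}$ has alignment $33\lambda_{j^*}$. Put $a=a_{j^*}$ and $B=\max\{e^{11}N,D/\eta_0\}$. The output of Tune satisfies*
$$\|x-x^*\|\le e^{11}N\eta_0e^{-aJN},$$
*except with probability at most $2J\big(e^{32-\theta\sqrt N}+e^3(1+B)^{10}e^{-aN}\big)$.*

**Lemma 6 (Trimming gives alignment).** *Assume (A1) and $\mu_0>0$. Fix powers of two $h\in(\frac1{2L},\frac1L]$ and $M\in[40L/\mu_0,80L/\mu_0)$. There is a deterministic $i_0$ such that, in each epoch $i\ge i_0$ of Algorithm 3 with $\|\bar x-x^*\|\le r/4$, the rule $U_{1,1}$ has alignment $\mu_0/(4L)$ and $U_{M,h}$ has alignment $\frac12$.*

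## 6 Discussions

Linear convergence does not need every sample to be interpolated. An informative fraction is enough, and RUIG governs the cost of a guarantee that ignores the remaining samples.

The results have limitations. Theorem 1 is asymptotic, and Theorem 4 shows that its Stage I cannot in general be bounded independently of the noise. The exponents in Theorems 3 and 4 differ by a factor of order $\log^2(2/\beta_*)$. We have not optimized constants or run experiments.

Three problems remain open: closing the logarithmic gap, allowing clean samples that are only nearly stationary, and treating Polyak–Łojasiewicz objectives with non-unique minimizers.

# Supplementary Material

Appendices A–C prove the theorems from the lemmas. Appendices D and E prove the lemmas.

We use one geometric fact. If $v\neq0$ and $\|v-v'\|\le\|v\|/4$, then $\langle\operatorname{sgn}v,\operatorname{sgn}v'\rangle\ge\sqrt{15}/4>0.96$. Since $0.9\cdot0.96-0.1>\frac12$, it has the following consequence.

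**(G)** If $x\neq x^*$ and a random point $y$ satisfies $\|y-x^*\|\le\|x-x^*\|/4$ with probability at least $0.9$, then $\mathbb E\langle\operatorname{sgn}(x-y),\operatorname{sgn}(x-x^*)\rangle\ge\frac12$.

## A Proof of Theorem 1

**Counting queries.** Epoch $i$ has $J=J_i=(i+1)(2i+1)$ and uses between $N$ and $5JN$ queries. Also $J_{i+1}\le2J_i$. If $i$ is the last epoch completed within $T$ queries, then
$$N\le T\le\sum_{l\le i+1}5J_l2^l\le40JN.\tag{2}$$

**The initial SGD run.** Co-coercivity gives $\mathbb E\|\nabla f_\xi(x)\|^2\le2L\langle\nabla F(x),x-x^*\rangle+2\sigma^2$. So an SGD step of size $h\le1/(2L)$ satisfies
$$\mathbb E\|x^+-x^*\|^2\le(1-h\mu)\|x-x^*\|^2+2h^2\sigma^2.$$
For large $i$, iterating this and applying Markov's inequality gives
$$\mathbb P(\|\bar x-x^*\|>r/4)\le\frac{16N}{i^4}\Big(e^{-\mu i^2}D^2+\frac{2\sigma^2i^2}{\mu N}\Big).$$
The right side is summable in $i$. Almost surely, $\|\bar x-x^*\|\le r/4$ in all late epochs, and the reported point is then within $2r$ of $x^*$. By (2), $r=O(T^{-1/2}\log^3T)$.

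**The linear rate.** Let $\mu_0>0$ and condition on an $\bar x$ with $\|\bar x-x^*\|\le r/4$. For large $i$, the pair $(M,h)$ of Lemma 6 is in the list. Lemma 5 applies with
$$\theta=\frac{\mu_0}{4L},\qquad a\ge\frac{\mu_0}{80\cdot66^2L},\qquad B=e^{11}N.$$
Its failure probabilities are summable in $i$. The final projection does not increase the distance to $x^*$, because the ball contains $x^*$. By Borel–Cantelli and (2), almost surely for all large $T$,
$$\|\hat x_T-x^*\|\le e^{11}Nre^{-aJN}\le e^{-aJN/2}\le e^{-aT/80}.$$

**Optimality.** Take $d=1$ and independent uniform signs $\varsigma_1,\varsigma_2,\dots$. Put $r_j=8^{-j}$, $o_0=0$, $o_{j+1}=o_j+\varsigma_{j+1}r_j/4$, and $I_j=[o_j-r_j,o_j+r_j]$. These intervals shrink to a point $x^*$.

Define $f'(o_j\pm r_j)=\pm r_j$ and $f'(x^*)=0$, interpolate linearly between consecutive endpoints, and set $f'(x)=x$ outside $I_0$. All slopes lie in $[\frac79,\frac75]$. Let the sample loss be $f$ with probability $p$ and zero otherwise. Then $\sigma=0$ and $\mu_0/L\ge5p/9$.

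When a query at $x$ draws $f$, reveal further signs until $x\notin I_j$ for a revealed level $j$. This determines $f'(x)$. The two possibilities for $I_{j+1}$ are disjoint, so the number of new signs is dominated by a geometric variable of mean 2. Almost surely, at most $3pT$ signs are revealed by $T$ queries, for all large $T$.

Given a history with at most $3pT$ revealed signs, $\hat x_T\in I_{\lceil4pT\rceil}$ has probability at most $2^{-pT}$. Points outside $I_j$ are at distance at least $5r_j/8$ from $x^*$. Borel–Cantelli therefore gives $\liminf\frac1T\log|\hat x_T-x^*|\ge-4p\log8>-9p$. By Fubini's theorem, this holds almost surely for some fixed sign sequence. ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Case 1 is Lemma 3. For Case 2, let $\Lambda=\log\frac{3(1+D/\eta_0)}{\theta\delta}\ge1$. Consider an epoch with $X:=\theta\sqrt N\ge C_1\Lambda$, where $C_1$ is a large universal constant.

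Its list contains some $\lambda\in(\theta/66,\theta/33]$, so Lemma 5 applies with $aN\ge X^2/66^2$. We have $\log N\le2\log X+2\Lambda$ and $\log(1+B)\le12+\log N+\Lambda$. For large $C_1$, the failure probability is thus at most $\delta/N$, and $e^{11}N\le e^{aJN/2}$.

By a union bound, with probability at least $1-\delta$, every such epoch has error at most $\eta_0e^{-aJN/2}$. Inequality (2) holds with $J=i$, so this is at most $\eta_0e^{-aT/80}$. Finally, $T\le40N\log_2N$ shows that $T\ge C\theta^{-2}\Lambda^3$ forces $X\ge C_1\Lambda$. ∎

### B.2 Proof of Theorem 3

A sample that points far in the wrong direction becomes useful when it is reversed. Few reversals are needed, so their positions can be guessed. Put
$$\omega=\min\{1,\beta_*/(2\beta)\},\qquad n=\lfloor32/\beta_*^2\rfloor,\qquad b=\lfloor8/\omega^2\rfloor .$$

**Step 1: halving the distance.** A *script* consists of a length $n'\le n$ and a set $S\subseteq\{0,\dots,n'-1\}$ with $|S|\le b$. There are at most $(n+1)^{b+1}$ scripts. Halve$(x,\rho)$ picks one uniformly and takes $n'$ steps from $x$. With $u_t=\operatorname{sgn}\nabla f_{\xi_t}(x_t)$, the steps are
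$$x_{t+1}=x_t+\tfrac12\omega\rho\,u_t\quad(t\in S),\qquad x_{t+1}=x_t-\tfrac14\beta_*\rho\,u_t\quad(t\notin S).$$
We claim that if $\|x-x^*\|\le\rho$, the result is within $\rho/2$ of $x^*$ with probability at least $p=\frac12(n+1)^{-(b+1)}$.

Consider a guided run on the same samples. It puts $t$ in $S$ exactly when $\chi_t<-\omega$, and stops when $\Delta_t:=\|x_t-x^*\|\le\rho/2$. Before it stops, a step in $S$ changes $\Delta_t^2$ by at most
$$\omega\rho\Delta_t\chi_t+\tfrac14\omega^2\rho^2\le-\tfrac14\omega^2\rho^2.$$
Any other step changes $\Delta_t^2$ by at most $-\frac12\beta_*\rho\Delta_t\chi_t+\frac1{16}\beta_*^2\rho^2$. By Lemma 1, given the past,
$$\mathbb E[\chi_t\mathbf 1\{\chi_t\ge-\omega\}]\ge\beta_*-\beta\omega\ge\beta_*/2.$$
Hence $\Delta_t^2+\frac14\omega^2\rho^2|S\cap[0,t)|$ decreases in conditional expectation by at least $\beta_*^2\rho^2/16$ per step. Summing up to the stopping time $n'$ gives
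$$\mathbb E\big[\omega^2|S|/4+\beta_*^2n'/16\big]\le1.$$
By Markov's inequality, the guided run follows a valid script with probability at least $\frac12$. The random script is independent of the samples, which proves the claim.

**Step 2: measuring the distance.** Draw $\ell$ gradients at $y$, and let $G(y)$ be the $\lceil(\gamma+\beta)\ell/2\rceil$-th largest norm. A norm is at least $\sqrt\alpha\|y-x^*\|$ with probability at least $\gamma$. It exceeds $L\|y-x^*\|$ with probability at most $\beta$. By Hoeffding's inequality,
$$\sqrt\alpha\,\|y-x^*\|\le G(y)\le L\|y-x^*\|,\tag{3}$$
except with probability at most $2e^{-\ell(\gamma-\beta)^2/2}$.

**Step 3: the rule.** Put
$$H=\lceil\log_2(4L^2/\alpha)\rceil,\qquad W=\lceil3p^{-H}\rceil,\qquad\ell=\lceil2(\gamma-\beta)^{-2}\log(40(W+1))\rceil.$$
Given $x$, set $\rho=G(x)/\sqrt\alpha$. Produce $W$ independent candidates, each by starting at $x$ and applying Halve successively with radii $\rho,\rho/2,\dots,\rho/2^{H-1}$. Let $y$ be the candidate with the smallest $G$, and return $\operatorname{sgn}(x-y)$.

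Let $\Delta=\|x-x^*\|$. All $W+1$ instances of (3) hold except with probability at most $0.05$. When the first holds, $\Delta\le\rho\le L\Delta/\sqrt\alpha$. Then, except with probability at most $e^{-3}<0.05$, some candidate is within $\rho2^{-H}\le\sqrt\alpha\Delta/(4L)$ of $x^*$. On these events, (3) gives $\|y-x^*\|\le\Delta/4$. By (G), the rule has alignment $\frac12$.

Its cost is at most $WHn+(W+1)\ell$. Since $\beta_*\le\sqrt\alpha/L\le1$, both $H$ and $\log(n+1)$ are $O(\log(2/\beta_*))$. Also $b\le8+32\beta^2/\beta_*^2$. This gives the stated cost, and Lemma 3 finishes the proof. ∎

## C Proof of Theorem 4

By translating and rescaling, we may take $x_0=0$, $L=1$, and any convenient value of $D$.

### C.1 Case 1

Let $q=\lceil4\gamma/\beta\rceil$, so that $4\le q\le5\gamma/\beta$. Put
$$d=kq,\qquad\mu=2\gamma/d,\qquad\nu=\min\{\mu,1/(4T)\},\qquad a_0=1/(12q\sqrt k).$$
Since $\sqrt k\le\beta/(60\beta_*)$, we have $a_0\ge\beta_*/\gamma=\sqrt\alpha$.

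Split the coordinates into $k$ blocks of size $q$. Let $z\in\{0,1\}^d$ have exactly one 1 in each block, placed independently and uniformly. Let $\mathcal K$ be the set of vectors $v$ whose blocks are probability vectors and which satisfy $\|v-\frac1q\mathbf 1\|_1\le k/4$. This set is compact and convex. For $v\in\mathcal K$,
$$\textstyle\sum_i(\frac1q-v_i)_+=\sum_i(v_i-\frac1q)_+\le k/8.\tag{4}$$

**The instance.** Let $\mathcal K_z=\operatorname{conv}(\mathcal K\cup\{z\})$. The sample loss is:

- $f_i(x)=\frac12x_i^2$, with probability $\mu$ for each $i=1,\dots,d$;
- the linear function $-(\mu/\nu)\langle z,x\rangle$, with probability $\nu$;
- $f_0(x)=\frac12\operatorname{dist}(x,\mathcal K_z)^2$, with probability $1-2\gamma-\nu\ge\gamma$.

All these losses are convex and 1-smooth. Up to a constant,
$$F(x)=(1-2\gamma-\nu)f_0(x)+\tfrac\mu2\|x-z\|^2.$$
So $F$ is $\mu$-strongly convex, $x^*=z$, and $D=\sqrt k$.

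The noisy samples are the linear one and the $f_i$ with $z_i=1$. Their total probability is $2\gamma/q+\nu\le4\gamma/q\le\beta$. Also $\sigma^2=\mu k+\mu^2k/\nu\le2\mu^2k/\nu$. If $T\ge1/\mu$, this is at most $8\mu^2D^2T$, which gives the last assertion of the theorem.

**RUIG holds.** Fix $x$. Let $\Delta=\|x-z\|$, and let $w$ be the projection of $x$ onto $\mathcal K_z$. If $\|x-w\|\ge a_0\Delta$, the clean sample $f_0$ gives (A3), because $\nabla f_0(x)=x-w$.

Otherwise write $w=(1-t)z+tv$ with $v\in\mathcal K$ and $t\in[0,1]$. Since $\|w-z\|\ge\Delta/2$ and $\|v-z\|\le\sqrt{2k}$, we have $t\ge\Delta/(2\sqrt{2k})$. By (4), at most $d/4$ coordinates have $v_i<1/(2q)$. Only $k\le d/4$ coordinates have $z_i=1$. Each of the remaining coordinates, of which there are at least $d/2$, satisfies
$$x_i\ge tv_i-a_0\Delta\ge\frac{\Delta}{4\sqrt2\,q\sqrt k}-a_0\Delta\ge a_0\Delta.$$
The corresponding $f_i$ are clean and have total probability at least $\mu d/2=\gamma$. This proves (A3).

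**Conditional means lie in $\mathcal K$.** For every event $A$ determined by $z$,
$$\mathbb P(A)\ge e^{-k/32}\quad\Longrightarrow\quad\mathbb E[z\mid A]\in\mathcal K.\tag{5}$$
To see this, let $v=\mathbb E[z\mid A]$. Its blocks $v^{(1)},\dots,v^{(k)}$ are the conditional laws of the positions of the ones. The law of $z$ is a product measure, so
$$\textstyle\sum_j\mathrm{KL}(v^{(j)}\,\|\,\mathrm{uniform})\le\mathrm{KL}(\mathbb P(\cdot\mid A)\,\|\,\mathbb P)=\log\frac1{\mathbb P(A)}\le\frac k{32}.$$
Pinsker's inequality and Cauchy–Schwarz give $\|v-\frac1q\mathbf 1\|_1\le\sqrt{2k\cdot k/32}=k/4$.

**A fixed query rarely detects $z$.** Fix $x$, let $\pi$ be its projection onto $\mathcal K$, and let $A=\{\langle x-\pi,z-\pi\rangle>0\}$. Every $v\in\mathcal K$ has $\langle x-\pi,v-\pi\rangle\le0$. So (5) forces $\mathbb P(A)<e^{-k/32}$. Outside $A$, the point $\pi$ is also the projection of $x$ onto $\mathcal K_z$. The value and gradient of $f_0$ at $x$ then equal those of $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.

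**A fixed output is rarely close to $z$.** For $v\in\mathcal K$, (4) gives $\langle z,v\rangle\le k/q+k/8\le3k/8$. Hence
$$\|z-v\|\ge\langle z,z-v\rangle/\sqrt k\ge5\sqrt k/8.$$
Fix $\hat x$ and let $A=\{\|\hat x-z\|\le\sqrt k/4\}$. If $A$ is nonempty, then $\mathbb E[z\mid A]$ is within $\sqrt k/2$ of each $z\in A$, so it is not in $\mathcal K$. Again $\mathbb P(A)<e^{-k/32}$.

**Conclusion.** The algorithm's random seed and the sequence of sample indices are independent of $z$. Condition on them. With probability at least $1-T\nu\ge\frac34$, the linear sample is not among the first $T$ samples. Assume this.

Run the algorithm with $f_0$ replaced by $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. Its $T$ queries and its output do not depend on $z$. Apply the last two paragraphs to these $T+1$ fixed points. With probability at least $1-(T+1)e^{-k/32}\ge\frac34$ over $z$, the true run receives the same answers, by induction on the query, and its error exceeds $\sqrt k/4$.

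The failure probability averaged over $z$ is at least $\frac9{16}$, so it is at least this large for some $z$. The argument allows function values and repeated samples.

### C.2 Case 2

Let $d=1$, let $z=\pm1$ be uniform, and put $\nu=\min\{\beta-\gamma,1/(4T)\}$. The losses $\frac12(x-1)^2$ and $\frac12(x+1)^2$ each have probability $\gamma$. The loss $-(2\gamma/\nu)zx$ has probability $\nu$. Otherwise the loss is zero.

Then $F(x)=\gamma(x-z)^2$, Assumption (A3) holds for every $\alpha\le1$, and the noisy fraction is $\gamma+\nu\le\beta$. With probability at least $\frac34$, the linear sample is never drawn, and the output is then independent of $z$. So the error is at least $D=1$ with probability at least $\frac38$, for some $z$. ∎

## D Proofs of the Lemmas in Stage II

### D.1 Proof of Lemma 2

Let $w=w_t$ be the value of $\|y\|/\sqrt{\|y\|^2+1/4}$ just after the shrink step. At that moment $\min\{1,\|y\|\}\le\frac{\sqrt5}2w\le\frac87w$. We follow $\Psi$ through the three steps.

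**Shrink.** Replace $\eta$ by $e^{-s}\eta$ for $0\le s\le4\lambda^2$, keeping $x$ and $m$ fixed. Then $dy/ds=dz/ds=y$. Writing $\hat z=\operatorname{sgn}z$, for almost every $s$,
$$\frac{d\Psi}{ds}\le-1+2\big(\|y\|-\langle\hat z,y\rangle\big)+\frac{10\|y\|}{1+\|z\|}.$$
The bracket is at most $2\|y\|$. It also equals $\|y\|-\|z\|+\langle\hat z,m\rangle$, which is at most 2 because $\|m\|\le1$. Moreover $\|y\|\le1+\|z\|$. Therefore
$$\frac{d\Psi}{ds}\le-1+14\min\{1,\|y\|\}\le-1+16w,$$
where we used that $\|y\|$ is nondecreasing in $s$. This step changes $\Psi$ by at most $-4\lambda^2+64\lambda^2w$.

**Move.** Replace $y$ by $y-\lambda u_t$ and $m$ by $m+\lambda u_t$. Both $z$ and $\eta$ are unchanged. The function $\sqrt{\|y\|^2+1/4}$ has gradient $w\operatorname{sgn}y$ at the starting point, and Hessian at most $2I$ everywhere. This step changes $\Psi$ by at most $-2\lambda w\chi_t+2\lambda^2$.

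**Reflect.** Suppose $s_t>1$. For $0\le s\le\log s_t$, multiply $\eta$ by $e^s$ and multiply $m,y,z$ by $e^{-s}$. Throughout, $1\le\|m\|\le\frac32$. Using $\|y\|^2/\sqrt{\|y\|^2+1/4}\ge\|y\|-\frac12$,
$$\frac{d\Psi}{ds}\le2+2(\|z\|-\|y\|)-\frac{10\|z\|}{1+\|z\|}.$$
If $\|z\|\ge1$, the right side is at most $2+3-5=0$. If $\|z\|\le1$, then $\|y\|\ge1-\|z\|$, and the right side is at most $4\|z\|-5\|z\|\le0$. So this step does not increase $\Psi$.

Adding the three bounds proves the lemma. ∎

### D.2 Proof of Lemma 3

Since $\|m_t\|\le1$, the norms of $y$ and $z$ differ by at most 1. At time zero, $z=y$. Hence
$$e^{\Psi_t}\ge e^{-2}\max\{\eta_t,\|x_t-x^*\|\},\qquad e^{\Psi_0}\le e^{-2}R.$$
Let $0<K'\le K$. Since $|\chi_t|\le1$, Lemma 2 and Hoeffding's lemma give, conditionally on the past,
$$\mathbb E\,e^{K'(\Psi_{t+1}-\Psi_t+2\lambda^2)}\le\exp\big(2K'\lambda w_t(32\lambda-\theta)+2K'^2\lambda^2w_t^2\big)\le1.$$
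The last step uses $w_t^2\le w_t$ and $(32+K')\lambda\le\theta$. Thus $e^{K'(\Psi_t+2\lambda^2t)}$ is a nonnegative supermartingale. Ville's maximal inequality with $K'=K$ gives the first claim, and $K'=1$ gives the second. ∎

## E Proofs of the Lemmas in Stage I

### E.1 Proof of Lemma 4

We may assume $\theta\sqrt N>32$. If $\|x-x^*\|\le\rho$, the run has $R\le e^32^{10}\rho\le e^{10}\rho$. Lemma 3 with $A=e$ gives the first claim.

Now let $\|x-x^*\|>e^{11}N\rho$, and suppose that the test accepts. Then $\|x_t-x\|\le e^{11}\sqrt N\rho$ for all $t\le N$. So $x_t\ne x^*$, and
$$\|\operatorname{sgn}(x_t-x^*)-\operatorname{sgn}(x-x^*)\|\le2/\sqrt N.$$
Also $\sum_{t<N}\log s_t=\log(\eta_N/\rho)+4\le15$, and $s_t-1\le\frac32\log s_t$ because $s_t\le\frac32$. Summing the identity $\lambda u_t=m_{t+1}-m_t+(s_t-1)m_{t+1}$ gives $\|\sum_{t<N}u_t\|\le24\sqrt N$. Acceptance therefore implies $\sum_{t<N}\chi_t\le26\sqrt N$.

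Redefine $\chi_t=1$ whenever $x_t=x^*$, which changes nothing on the acceptance event. Hoeffding's lemma gives
$$\mathbb E\exp\Big(-N^{-1/2}\sum_{t<N}\chi_t\Big)\le e^{1/2-\theta\sqrt N}.$$
By Markov's inequality, the test accepts with probability at most $e^{27-\theta\sqrt N}$. ∎

### E.2 Proof of Lemma 5

Call a round *bad* if the test makes one of the two errors in Lemma 4, or if $j=j^*$ and $\|x'-x^*\|>\rho'$.

Before the first bad round, $\|x-x^*\|\le B\rho$. When $j=j^*$, Lemma 3 then gives $\mathbb E\|x'-x^*\|\le e^3(1+B)^{10}\rho e^{-2aN}$. By Markov's inequality and Lemma 4, a given round is the first bad one with probability at most
$$e^{32-\theta\sqrt N}+e^3(1+B)^{10}e^{-aN}.$$

If no round is bad, $j$ never passes $j^*$. Then fewer than $J$ of the $2J$ rounds are rejected, and each accepted round multiplies $\rho$ by at most $e^{-aN}$. The final $\rho$ is thus at most $\eta_0e^{-aJN}$, and the last accepted point satisfies $\|x-x^*\|\le e^{11}N\rho$. ∎

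### E.3 Proof of Lemma 6

Let $\mathcal B$ be the ball of radius $2r$ around $x^*$, and let
$$\beta_i=\mathbb P\big(0<\|\nabla f_\xi(x^*)\|\le2\tau\big).$$
As $i\to\infty$, we have $r\to0$, $\tau\to0$ and $\tau/r\to\infty$. In particular $\beta_i\to0$. Choose $i_0$ so that, for $i\ge i_0$, we have $2Lr\le\tau$, $M\beta_i\le0.05$, and
$$\mathbb E[\mathbf 1_{\mathcal C}\langle\nabla f_\xi(y),y-x^*\rangle]\ge\tfrac12\mu_0\|y-x^*\|^2\qquad(y\in\mathcal B).\tag{6}$$
On $\mathcal B$, every clean gradient has norm at most $\tau$ and is kept. Every sample with $\|\nabla f_\xi(x^*)\|>2\tau$ has gradient norm above $\tau$ and is discarded.

If $\|x-\bar x\|>r$, then $\|\bar x-x^*\|\le\|x-\bar x\|/4$. Both rules return $\operatorname{sgn}(x-\bar x)$, whose cosine with $x-x^*$ exceeds $0.96$. It remains to consider $\|x-\bar x\|\le r$, in which case $x\in\mathcal B$.

**The rule $U_{1,1}$.** A clean sample has cosine at least $\langle\nabla f_\xi(x),x-x^*\rangle/(L\|x-x^*\|^2)$. Noisy samples that are kept have probability at most $\beta_i$. By (6), the mean cosine is at least $\mu_0/(2L)-\beta_i\ge\mu_0/(4L)$.

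**The rule $U_{M,h}$.** Compare it with the ideal recursion $y^+=y-h\mathbf 1_{\mathcal C}\nabla f_\xi(y)$ on the same samples. By (1) and $hL\le1$,
$$\|y^+-x^*\|^2\le\|y-x^*\|^2-h\mathbf 1_{\mathcal C}\langle\nabla f_\xi(y),y-x^*\rangle .$$
So the ideal run stays in $\mathcal B$. By (6), after $M$ steps,
$$\mathbb E\|y-x^*\|^2\le\big(1-\tfrac{\mu_0}{4L}\big)^M\|x-x^*\|^2\le e^{-10}\|x-x^*\|^2.$$
The actual run equals the ideal one unless some sample has $0<\|\nabla f_\xi(x^*)\|\le2\tau$. Hence it ends within $\|x-x^*\|/4$ of $x^*$ with probability at least $1-16e^{-10}-M\beta_i\ge0.9$. Fact (G) gives alignment $\frac12$. ∎
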